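# MINTY VARIATIONAL PRINCIPLE AND LINEAR SCALARIZATION FOR SET-VALUED FUNCTIONS WITH NONCONVEX VALUES

Claude

*Autonomous unpublished manuscript*

**Abstract:** The minimum of a linear functional on a set depends only on the convex hull of the set. Linear scalarization of set-valued variational inequalities therefore loses information when the values are not convex. We show that nothing is lost if the minimum is supplemented by the other minimax values. Let a finite-dimensional space be ordered by a pointed closed convex cone with nonempty interior, and let $F$ be compact-valued and continuous along the rays starting at $x^0$. Then $x^0$ solves the absolute Minty variational inequality for $F$ if and only if every minimax value of every strictly positive linear functional, taken on the frontiers of the values, satisfies a scalar Minty inequality. No convexity, smoothness or tameness is assumed. We also show that the Minty variational principle conjectured by Crespi, Ginchev and Rocca is false as stated, and prove it for these cones under a strengthened semicontinuity condition, imposed on one linear functional at a time.

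**Key words:** *set-valued variational inequalities, Minty variational principle, linear scalarization, minimax values, nonconvex set optimization*

**Mathematics Subject Classification:** *49J53, 49J52, 47J20, 55N31*

## 1 Introduction

The *Minty variational principle* (MVP) originates in [21]. In the nonsmooth form of [10], it concerns a function $f$ on a convex set $K$, lower semicontinuous along the rays starting at $x^0\in K$, and the *variational inequality* (VI)

$$f'_-(x,x^0-x)\le 0,\quad x\in K, \tag{1.1}$$

where $f'_-$ is the lower Dini derivative. If (1.1) holds, then $f$ is *increasing along rays* (IAR) starting at $x^0$, and $x^0$ is a global minimizer. The function need not be convex. Vector versions were obtained in [17] and [26].

Crespi, Ginchev and Rocca [11] considered a *set-valued function* (svf) $F$ with values in a space ordered by a cone $C$. They extended (1.1) to the so-called a-VI, recalled in (2.1) below, and asked whether its solutions satisfy

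$$F(x)\subset F(x^0)+C,\quad x\in K. \tag{1.2}$$

Their method rests on the functions $\phi_\xi(x)=\min_{y\in F(x)}\langle\xi,y\rangle$, which do not distinguish $F(x)$ from its convex hull. It gave an MVP for a weaker notion of minimizer, and (1.2) was left as [11, Conjecture 3.11]. The later principles in [12] and [13] also use infima of linear functionals. For nonconvex sets one usually turns to nonlinear functionals, such as those of [15].

This paper shows that linear functionals do capture the a-VI for nonconvex values. On the boundary of $F(x)+C$ a linear functional may have, besides its minimum, local minimum values, mountain pass values and minimax values of higher index. Assume that the image space has finite dimension $m\ge2$, that $C$ is closed, convex and pointed with nonempty interior, and that $F$ is compact-valued. Our main result, Theorem 5.3, states that for radially continuous $F$ the a-VI is equivalent to the scalar inequalities (1.1) for all these minimax values. Any dense set of strictly positive functionals suffices, and no uniformity among the inequalities is required. For semialgebraic cones we show that no index can be omitted.

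For a smoothly moving smooth boundary the statement is natural, because the derivative of a nondegenerate critical value is proportional to a normal velocity. In general, however, the boundary is only Lipschitz and its motion is only continuous. One functional can have infinitely many minimax values, which appear and disappear along a ray.

Section 3 contains the separation theorem behind this result. It estimates the failure of an inclusion $A\subset B+C$ through linear functionals, up to the factor $m$. In Section 4 we disprove the conjecture of [11] by an elementary example and prove it with a corrected semicontinuity hypothesis. Section 5 contains the main theorem and its consequences.

Several of our tools come from topology. Minimax values of continuous functions and their pairing go back to Morse [22]. We use them in the form of persistence bars [8], and follow the bars along a parameter as in [9]. The bars of all linear functionals on a set form its persistent homology transform [24]. By Schapira's inversion formula [23], this transform determines every compact definable set [14, 16]. Those results concern equality of tame sets, whereas we need the order between arbitrary compact sets. Lemma 3.1 is a quantitative form of the inversion argument for the Fourier–Sato and Radon transforms of sheaves, see [20, Section 3.7] and [4, Proposition 4.4]. A similar dimensional factor occurs in [18]. The continuation argument in Lemma 5.2 follows the pattern of [20, Section 2.7].

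## 2 Preliminaries

Throughout, $K$ is a convex subset of a real linear space and $Y$ is a normed space of finite dimension $m\ge2$. The cone $C\subset Y$ is closed, convex and pointed, $e\in\operatorname{int}C$ is fixed, and $C'$ is the positive polar cone. The elements of

$$\Gamma=\{\xi\in\operatorname{int}C'\mid\langle\xi,e\rangle=1\}$$

are called *weights*. The set $\Gamma$ is convex, relatively open and of dimension $m-1$. We have $y\in se-C$ if and only if $\langle\xi,y\rangle\le s$ for all $\xi\in\Gamma$. The letters $A,B$ denote nonempty compact subsets of $Y$, and $\phi_\xi(A)=\min_{y\in A}\langle\xi,y\rangle$. Every svf $F:K\rightsquigarrow Y$ has nonempty compact values.

As in [11], $\tilde Y$ is the compact space obtained by adding to $Y$ one infinite element $v_\infty$ for each direction $v\ne0$. A sequence $w^k\in Y$ tends to $v_\infty$ when $\|w^k\|\to\infty$ and $w^k/\|w^k\|\to v/\|v\|$. The closure of $C$ in $\tilde Y$ is $\tilde C$. For $y\in F(x)$, the Dini derivative $F'(x,y;v)$ consists of the limits in $\tilde Y$ of the sequences $(y^k-y)/t_k$ with $t_k\to0^+$ and $y^k\in F(x+t_kv)$. The a-VI is

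$$\forall\,y\in F(x):\ F'(x,y;x^0-x)\cap(-\tilde C)\ne\emptyset,\quad x\in K. \tag{2.1}$$

By a *radial restriction* of $F$ we mean a function $G(t)=F(x^0+t(x-x^0))$, $t\in[0,1]$, with $x\in K$.

**Definition 2.1.** The point $x^0$ is a *set a-minimizer* of $F$ if (1.2) holds. The svf $F$ has the *a-IAR property* at $x^0$ if every radial restriction satisfies $G(t_2)\subset G(t_1)+C$ for $t_1<t_2$.

The a-IAR property clearly implies (1.2). It also implies (2.1), because the difference quotients then meet $-C$ and $\tilde Y$ is compact [11, Theorem 3.12]. We use the scalar MVP in the following form.

**Lemma 2.2** ([10]). *Let $\psi:[a,b]\to\mathbb R$ be lower semicontinuous, and let*

$$\liminf_{t\to\tau^-}\frac{\psi(t)-\psi(\tau)}{\tau-t}\le0\quad\text{for all }\tau\in(a,b].$$

*Then $\psi$ is nondecreasing.*

*Proof.* For $\kappa>0$, the minimum of $\psi(t)+\kappa t$ on a closed subinterval can be attained only at its left end. Let $\kappa\to0$. □

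We compare sets by means of

$$\operatorname{exc}(A,B)=\min\{r\ge0\mid A+re\subset B+C\},\qquad h(A,B)=\max\{\operatorname{exc}(A,B),\operatorname{exc}(B,A)\}.$$

We call $F$ *radially continuous* at $x^0$ if its radial restrictions are continuous for the pseudometric $h$. Continuity for the Hausdorff distance is sufficient.

Cohomology is taken with coefficients in a fixed field, and all spaces are locally compact, separable and metrizable. We need the following standard facts [6, 20].

**(H1)** The Čech cohomology $H^*$ of compact pairs is homotopy invariant and turns decreasing intersections into direct limits. For a compact pair, $H^*(P,Q)=H_c^*(P\setminus Q)$, where $H^*_c$ is sheaf cohomology with compact supports.

**(H2)** With coefficients in any sheaf, $H_c^*$ has restriction maps to closed subsets. They fit into a long exact sequence with the cohomology of the open complement. Moreover $H^*_c$ turns increasing unions of open sets into direct limits.

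**(H3)** A continuous map $\pi:W\to T$ defines sheaves $\mathcal H^j$ on $T$, the direct images with proper supports, whose stalks are $H_c^j(\pi^{-1}(t))$. Their formation commutes with restriction to locally closed subsets of $T$. There is a Leray spectral sequence $H_c^i(T;\mathcal H^j)\Rightarrow H_c^{i+j}(W)$, natural under restriction to closed subsets of $W$.

Now let $Z$ be a Euclidean space or a compact polyhedron. Let $u:Z\to\mathbb R$ be continuous, with compact level sets $S(s)=\{z\mid u(z)\le s\}$. For $a<b$ let $\operatorname{rk}^k(a,b)$ be the rank of $H^k(S(b))\to H^k(S(a))$. It is finite, since a compact polyhedron lies between the two sets. The theory of such families [8, Chapters 3 and 5] gives two facts.

**(B1)** For each $k$ there is a unique multiset of intervals $[p,q)$, $-\infty<p<q\le\infty$, called the *bars of degree $k$*, such that $\operatorname{rk}^k(a,b)$ is the number of bars with $p\le a$ and $q>b$. (All intervals have this half-open form because of the continuity in (H1).)

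**(B2)** If $\|u-v\|_\infty\le\delta$, there is a partial matching between the bars of $u$ and of $v$ in each degree. Corresponding endpoints of matched bars differ by at most $\delta$, and unmatched bars have length at most $2\delta$.

**Definition 2.3.** The finite endpoints of the bars are the *minimax values* of $u$. If $[p,q)$ has degree $k$, then $p$ has *index* $k$ and $q$ has index $k+1$. A minimax value is always considered together with its bar.

For a Morse function these are the critical values with their usual indices.

Measure the distance between bars of the same degree by the larger difference of their endpoints. Let $\beta$ be a bar of $u$ of multiplicity $\mu$. By (B1) there is $\rho>0$ such that $\beta$ is longer than $4\rho$ and no different bar lies within $2\rho$ of it. Suppose $\|u-v\|_\infty\le\delta<\rho$. By (B2), exactly $\mu$ bars of $v$ lie within $\rho$ of $\beta$, and they all lie within $\delta$ of it. We call them the *continuations* of $\beta$.

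To apply this to sets, fix $\xi^0\in\Gamma$ and take $Z=\ker\xi^0$. The function

$$g_A(z)=\min\{r\in\mathbb R\mid z+re\in A+C\},\quad z\in Z,$$

is Lipschitz, and $z\mapsto z+g_A(z)e$ parametrizes the boundary of $A+C$, which we call the *frontier* of $A$. We have $A\subset B+C$ if and only if $g_A\ge g_B$. Also $h(A,B)=\|g_A-g_B\|_\infty$.

**Definition 2.4.** The *bars* and the *minimax values of a weight $\xi$ on $A$* are those of the restriction of $\xi$ to the frontier, that is, of the function $u_{A,\xi}(z)=\langle\xi,z\rangle+g_A(z)$.

The compact set $\{y\in A+C\mid\langle\xi,y\rangle\le s\}$ deformation retracts, in the direction $-e$, onto its part in the frontier. So it has the same cohomology as $S(s)$. Every $S(a)$ lies in a ball contained in some $S(b)$. Hence the only infinite bar is $[\phi_\xi(A),\infty)$, in degree $0$. If $A+C$ is convex, there is no other bar. In general the indices range from $0$ to $m-1$.

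**Example 2.5.** Let $C=\mathbb R^2_+$ and $A=\{a,b\}$ with $a_1<b_1$ and $a_2>b_2$. The minimax values of $\xi$ are $\langle\xi,a\rangle$ and $\langle\xi,b\rangle$, of index $0$, and $\langle\xi,(b_1,a_2)\rangle$, of index $1$.

## 3 Linear Scalarization of Nonconvex Sets

The following lemma passes from half-spaces to their intersections. It takes the place of the separation theorem for convex sets.

**Lemma 3.1.** *Let $f:D\to Y$ be continuous, and let $\Lambda\subset\Gamma$ be nonempty, convex, open in its affine hull and of dimension $n$. Put*

$$D(\xi,s)=\{w\in D\mid\langle\xi,f(w)\rangle\le s\},\qquad D(\Lambda,s)=\bigcap_{\xi\in\Lambda}D(\xi,s).$$

*Let $s_0\le\dots\le s_{n+1}$, and suppose that the restrictions*

$$H^j_c(D(\xi,s_{j+1}))\to H^j_c(D(\xi,s_j)),\quad \xi\in\Lambda,\ \ 0\le j\le n,$$

*vanish. If $D(\Lambda,s_{n+1})$ is compact, then $D(\Lambda,s_0)$ is empty.*

*Proof.* We compute the cohomology of

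$$W(s)=\{(\xi,w)\in\Lambda\times D\mid\langle\xi,f(w)\rangle\le s\}$$

through its two projections.

The set $\Lambda\times D(\Lambda,s)$ is closed in $W(s)$. A nonempty fibre of its complement over a point of $D$ has the form $\Lambda\setminus\Lambda'$, where $\Lambda'$ is nonempty, convex and open in $\Lambda$. The map $H^*_c(\Lambda')\to H^*_c(\Lambda)$ is an isomorphism, so such a fibre has zero $H_c^*$. From (H3), (H2) and the Künneth formula we get

$$H^n_c(W(s))\cong H^n_c(\Lambda\times D(\Lambda,s))\cong H^0_c(D(\Lambda,s)), \tag{3.1}$$

compatibly with restriction in $s$.

Next apply (H3) to $W(s)\to\Lambda$. It gives a filtration

$$H^n_c(W(s))=E^0(s)\supset\dots\supset E^{n+1}(s)=0,$$

where $E^{n-j}(s)/E^{n-j+1}(s)$ is a subquotient of $H^{n-j}_c(\Lambda;\mathcal H^j(s))$. The stalks of $\mathcal H^j(s)$ are the spaces $H^j_c(D(\xi,s))$. By hypothesis the morphism $\mathcal H^j(s_{j+1})\to\mathcal H^j(s_j)$ is zero. Hence restriction sends $E^{n-j}(s_{j+1})$ into $E^{n-j+1}(s_j)$.

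Taking $j=n,n-1,\dots,0$ in turn, we find that $H^n_c(W(s_{n+1}))\to H^n_c(W(s_0))$ vanishes. By compactness the constant function $1$ belongs to $H^0_c(D(\Lambda,s_{n+1}))$. By (3.1) its restriction to $D(\Lambda,s_0)$ is zero, so this set is empty. □

**Definition 3.2.** For a weight $\xi$ put

$$D_s=\{y\in(A+C)\setminus(B+C)\mid\langle\xi,y\rangle\le s\}.$$

The *gap* $\omega_\xi(A,B)$ is the infimum of the numbers $r>0$ such that $H^*_c(D_{s+r})\to H^*_c(D_s)$ vanishes for every $s$.

For $\phi_\xi(A)\le s<\phi_\xi(B)$ the set $D_s$ is nonempty and compact. Therefore

$$\omega_\xi(A,B)\ge\phi_\xi(B)-\phi_\xi(A). \tag{3.2}$$

The right-hand side is the quantity used in ordinary linear scalarization. It can vanish for all weights although $A\not\subset B+C$. The gap cannot.

**Theorem 3.3.** *For all nonempty compact sets $A,B\subset Y$,*

$$\sup_{\xi\in\Gamma}\omega_\xi(A,B)\le\operatorname{exc}(A,B)\le m\,\sup_{\xi\in\Gamma}\omega_\xi(A,B).$$

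*Proof.* We first show that

$$\omega_\xi(A,B)\le\langle\xi,c\rangle\quad\text{whenever }c\in C\text{ and }A+c\subset B+C. \tag{3.3}$$

Put $P_s=\{y\in A+C\mid\langle\xi,y\rangle\le s\}$ and $Q_s=P_s\cap(B+C)$, so that $H^*_c(D_s)=H^*(P_s,Q_s)$. Let $s'=s+\langle\xi,c\rangle$. The maps $y\mapsto y+\theta c$, $0\le\theta\le1$, deform the inclusion $(P_s,Q_s)\to(P_{s'},Q_{s'})$ into a map with values in $Q_{s'}$. This proves (3.3). The choice $c=\operatorname{exc}(A,B)e$ gives the first inequality.

Let $r>\sup_\xi\omega_\xi(A,B)$, and suppose that $y^0+mre\notin B+C$ for some $y^0\in A$. Apply Lemma 3.1 with

$$D=(A+C)\setminus(B+C),\quad f(y)=y-y^0,\quad\Lambda=\Gamma,\quad s_j=jr.$$

For $s\le mr$ the set $y^0+se-C$ misses $B+C$. Hence $D(\Gamma,s)=(A+C)\cap(y^0+se-C)$. This set is compact, and for $s=0$ it contains $y^0$. This contradicts the lemma. □

Aumann [2] characterized convexity by the acyclicity of sections. The next result is a quantitative statement of this kind. It says that the loss caused by convexification is measured by the minimax values other than the minimum.

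**Corollary 3.4.** *Let $\lambda(B)$ be the supremum of the lengths of the finite bars of all weights on $B$, and zero if there are none. Then*

$$\lambda(B)\le\operatorname{exc}(\operatorname{co}B,B)\le(m-1)\lambda(B).$$

*Proof.* Take $A=\operatorname{co}B$ in the previous proof. The set $P_s$ is convex, and it is empty exactly when $Q_s$ is empty. Thus $H^0_c(D_s)=0$, and for $j\ge1$ the space $H^j_c(D_s)$ is the reduced cohomology of $Q_s$ in degree $j-1$. By (B1), $\sup_\xi\omega_\xi(A,B)=\lambda(B)$. Since $H^0_c(D_s)=0$, Lemma 3.1 applies with $s_0=0$ and $s_j=(j-1)r$ for $j\ge1$. □

For the nonnegative orthant both constants are exact.

**Example 3.5.** Let $C=\mathbb R^m_+$ and $e=(1,\dots,1)$, and let $B$ consist of the $m$ coordinate unit vectors. For $A=\{0\}$ we have $\operatorname{exc}(A,B)=1$, while (3.3) gives $\omega_\xi(A,B)\le\min_i\xi_i\le1/m$. The sets $P_s$ are again convex, so this bound also gives $\lambda(B)\le1/m$. On the other hand $\operatorname{exc}(\operatorname{co}B,B)=(m-1)/m$.

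## 4 Set-valued VI and a-minimizers

Conjecture 3.11 of [11] asserts that a solution $x^0$ of the a-VI is a set a-minimizer under two hypotheses. The first is that the functions $\phi_\xi(F(\cdot))$, $\xi\in C'$, are radially lower semicontinuous. The second is that $F'(x,y;x^0-x)$ meets $-\operatorname{int}\tilde C$ whenever it misses $-C$. The conjecture fails for every cone considered here.

**Example 4.1.** Choose $v\notin C\cup(-C)$. On $K=[0,1]$ put $F(0)=\{-v,v\}$, and let $F(x)$ be the segment $[-v,v]$ for $x>0$. Each $\phi_\xi(F(\cdot))$ is constant. With $x^0=0$ we have $0\in F'(x,y;x^0-x)$ for all $x\in K$ and $y\in F(x)$. So (2.1) and both hypotheses hold. Nevertheless $0\in F(1)$ and $0\notin F(0)+C$.

In view of (3.2), condition (4.1) below strengthens the lower semicontinuity of $\phi_\xi$. By Theorem 3.3 it holds whenever the radial restrictions are upper semicontinuous. In that case, and with finite derivatives, the conclusion is a viability statement of the kind treated in [1]. The second hypothesis of the conjecture is not needed.

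**Theorem 4.2** (MVP for a-VI). *Let $F:K\rightsquigarrow Y$ be compact-valued and $x^0\in K$. Suppose that every radial restriction $G$ satisfies*

$$\lim_{t\to\tau}\omega_\xi(G(t),G(\tau))=0\quad\text{for all }\xi\in\Gamma,\ \tau\in[0,1]. \tag{4.1}$$

*If $x^0$ solves the a-VI (2.1), then:*

$1^0$ *(a-IAR property). The svf $F$ has the a-IAR property at $x^0$.*

$2^0$ *(a-MIN property). The point $x^0$ is a set a-minimizer of $F$.*

*Proof.* $1^0$. Suppose that $t_1<t_2$ and $y^0\in G(t_2)\setminus(G(t_1)+C)$. For each $y\in G(t_1)$ some weight is positive on $y-y^0$. By compactness there are weights $\xi^1,\dots,\xi^l$ such that

$$\psi(t)=\min_{y\in G(t)}\ \max_i\,\langle\xi^i,y-y^0\rangle$$

satisfies $\psi(t_1)>0\ge\psi(t_2)$. We obtain a contradiction by checking the two hypotheses of Lemma 2.2.

*The Dini inequality.* Let $\tau>0$, and let $y\in G(\tau)$ attain $\psi(\tau)$. By (2.1) there are $\varepsilon_k\to0^+$ and $y^k\in G(\tau-\varepsilon_k)$ such that $w^k=(y^k-y)/\varepsilon_k$ converges to an element of $-\tilde C$. We have

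$$\psi(\tau-\varepsilon_k)-\psi(\tau)\le\varepsilon_k\max_i\,\langle\xi^i,w^k\rangle.$$

If the limit is finite, the maximum tends to a nonpositive number. If the limit is $v_\infty$, then $\langle\xi^i,v\rangle<0$ because $\xi^i\in\operatorname{int}C'$. The maximum is then negative for large $k$.

*Lower semicontinuity.* Suppose that $\tau_k\to\tau$ and $\psi(\tau_k)\le\sigma<\sigma'<\psi(\tau)$. Let $\Lambda$ be the relative interior of $\operatorname{co}\{\xi^1,\dots,\xi^l\}$, and let $n=\dim\Lambda$. We use the notation of Lemma 3.1 for

$$D_k=(G(\tau_k)+C)\setminus(G(\tau)+C),\qquad f(y)=y-y^0.$$

Since $\sigma'<\psi(\tau)$, for $s\le\sigma'$ we have

$$D_k(\Lambda,s)=\{y\in G(\tau_k)+C\mid\max_i\,\langle\xi^i,y-y^0\rangle\le s\}.$$

So $D_k(\Lambda,\sigma')$ is compact and $D_k(\Lambda,\sigma)$ is nonempty.

Choose a basis $\eta^1,\dots,\eta^m$ of $Y^*$ so small that all $\xi^i\pm\eta^j$ belong to $\operatorname{int}C'$. By (3.2) and (4.1) there is $M$ such that $\langle\xi^i\pm\eta^j,y-y^0\rangle\ge-M$ on all the sets $G(\tau_k)+C$. On these sets, convex combination gives

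$$|\langle\eta^j,y-y^0\rangle|\le M+\langle\xi,y-y^0\rangle,\quad\xi\in\Lambda.$$

Hence all the sets $D_k(\xi,\sigma')$, $\xi\in\Lambda$, lie in one ball $\|y-y^0\|\le R$.

Define $r$ by $3r(n+1)=\sigma'-\sigma$, and put $s_j=\sigma+3jr$. Take a finite $(r/R)$-net in $\Lambda$. By (4.1) we can fix $k$ such that $\omega_{\xi'}(G(\tau_k),G(\tau))<r$ for all $\xi'$ in the net. For $\xi\in\Lambda$, a nearest point $\xi'$ of the net, and $0\le j\le n$, we have

$$D_k(\xi,s_j)\subset D_k(\xi',s_j+r)\subset D_k(\xi',s_j+2r)\subset D_k(\xi,s_{j+1}).$$

The middle inclusion induces the zero map on $H^*_c$. Lemma 3.1 gives $D_k(\Lambda,\sigma)=\emptyset$, a contradiction.

$2^0$. Take $t_1=0$ and $t_2=1$ in the a-IAR property. □

**Remark 4.3.** If the values of $F$ are convex, one can take $l=1$ in this proof. Then $\psi$ differs from $\phi_{\xi^1}(G(\cdot))$ by a constant, and the conjecture holds with its original hypothesis.

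## 5 Set-valued VI and Minimax Values

The gap $\omega_\xi(A,B)$ depends on the mutual position of two sets. We now characterize the a-VI through real numbers attached to each value $F(x)$ separately.

Let $F$ be radially continuous at $x^0$. Let $c$ be a minimax value of a weight $\xi$ on $F(x)$, belonging to a bar $\beta$. For small $t>0$ this bar has continuations on $F(x+t(x^0-x))$. Let $c(x+t(x^0-x))$ be the corresponding endpoint of the continuation, or the least such endpoint if $\beta$ is multiple. Put

$$c'_-(x,x^0-x)=\liminf_{t\to0^+}\frac1t\big(c(x+t(x^0-x))-c\big).$$

For $\Xi\subset\Gamma$ we consider the following system of scalar Minty inequalities, referred to as M-VI:

$$\forall\,\xi\in\Xi:\ \forall\text{ minimax value }c\text{ of }\xi\text{ on }F(x):\ c'_-(x,x^0-x)\le0,\quad x\in K. \tag{5.1}$$

The infinite bar gives the familiar inequality $(\phi_\xi)'_-(x,x^0-x)\le0$.

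We need two lemmas about a single weight. Call a family $(u_t)_{t\in[0,1]}$ *admissible* if each $u_t:Z\to\mathbb R$ is continuous with compact level sets $S_t(s)$, and $\|u_t-u_\tau\|_\infty\to0$ as $t\to\tau$. Here $Z$ is a Euclidean space or a compact polyhedron. We write $\operatorname{rk}_t$ for the ranks of $u_t$ in a fixed degree, and define $c(t)$ by continuation as above. Along a ray, (5.1) takes the form

$$\liminf_{t\to\tau^-}\frac{c(t)-c}{\tau-t}\le0\quad\text{for all }\tau\in(0,1]\text{ and all minimax values }c\text{ of }u_\tau. \tag{5.2}$$

**Lemma 5.1.** *For an admissible family, (5.2) is equivalent to the following property.*

**(P)** *For each $\tau\in(0,1]$ and each bar $[p,q)$ of $u_\tau$, all its continuations $[p',q')$ at times $t<\tau$ close to $\tau$ satisfy $p'\le p$ and $q'\le q$.*

*Moreover, (P) holds if $u_t\le u_\tau$ whenever $t\le\tau$.*

*Proof.* Clearly (P) implies (5.2). Assume (5.2), and fix a bar $\beta$ of $u_\tau$, with $\mu$ and $\rho$ as in Section 2. Choose $J=[\tau-\varepsilon,\tau]$ on which $\|u_t-u_\tau\|_\infty\le\rho/2$. Let $c_1(t)\le\dots\le c_\mu(t)$ be the left endpoints of the continuations of $\beta$. By (B2) they are continuous on $J$. We show by induction that they are nondecreasing.

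Let $t\in(\tau-\varepsilon,\tau]$, and suppose that $j=1$ or $c_j(t)>c_{j-1}(t)$. Choose a continuation $\beta'$ of $\beta$ with left endpoint $c_j(t)$. For $t'$ near $t$, the continuations of $\beta'$ are among those of $\beta$. Their left endpoints tend to $c_j(t)$ as $t'\to t$, so they are among $c_j(t'),\dots,c_\mu(t')$. Hence (5.2) for $\beta'$ gives the inequality of Lemma 2.2 for $c_j$ at $t$.

It follows that $c_1$ is nondecreasing, and that $c_j$ is nondecreasing on each interval where $c_j>c_{j-1}$. Suppose that $[t,t']\subset J$ contains points where $c_j=c_{j-1}$, and let $\alpha$ and $\alpha'$ be the first and the last of them. By continuity and induction,

$$c_j(t)\le c_j(\alpha)=c_{j-1}(\alpha)\le c_{j-1}(\alpha')=c_j(\alpha')\le c_j(t').$$

The same argument applies to finite right endpoints. This proves (P).

Finally, let the family be nondecreasing in $t$. Fix $a<b$ and a small $\delta>0$. For $t<\tau$ close to $\tau$ we have $u_t\le u_\tau\le u_t+\delta$, that is, $S_\tau(s)\subset S_t(s)\subset S_\tau(s+\delta)$ for all $s$. Hence

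$$\operatorname{rk}_\tau(a,b+2\delta)\le\operatorname{rk}_t(a,b+\delta)\le\operatorname{rk}_t(a+\delta,b)\le\operatorname{rk}_\tau(a+2\delta,b).$$

By (B1) the outer terms are equal if $\delta$ is small. So every bar $[p',q')$ of $u_t$ with $p'\le a+\delta$ and $q'>b$ satisfies $p'\le a$ and $q'>b+\delta$.

Apply this to a continuation of $[p,q)$. The choice $a=p$, $b\in(p,q)$ gives $p'\le p$. If $q<\infty$, the choice $a=p$, $b=q$ gives $q'\le q$, since $q'>q+\delta$ is impossible. □

The next lemma turns the numerical property (P) into a topological one. The level sets may have infinite-dimensional cohomology, so we work with the images of the restriction maps, which are finite-dimensional.

**Lemma 5.2.** *Let an admissible family satisfy (P), and put*

$$D(s)=\{(t,z)\in(0,1]\times Z\mid u_t(z)\le s\}.$$

*Then the restriction $H^*_c(D(b))\to H^*_c(D(a))$ vanishes for all $a<b$.*

*Proof.* Fix a degree $k$ and $a<b$. Let $\mathcal H^k(s)$ be the sheaf on $(0,1]$ given by (H3) for the projection of $D(s)$. Its stalk at $t$ is $H^k(S_t(s))$. Let $\mathcal V$ be the image of $\mathcal H^k(b)\to\mathcal H^k(a)$.

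*Step 1. For each $\tau\in(0,1]$ there are $\delta\in(0,(b-a)/2)$ and an interval $J=(\tau-\varepsilon,\tau]$ such that*

$$\|u_t-u_\tau\|_\infty\le\delta\quad\text{and}\quad\operatorname{rk}_t(a+2\delta,b)=\operatorname{rk}_t(a,b+2\delta),\qquad t\in J. \tag{5.3}$$

Put $\eta=(b-a)/3$. Let $\mathcal B$ be the finite collection of bars $[p,q)$ of $u_\tau$ of degree $k$ with $p\le a+\eta$ and $q>b-\eta$. Choose $\delta<\eta/3$ smaller than the radii $\rho$ of these bars, and so that none of them has $p\in(a,a+3\delta]$ or $q\in(b,b+3\delta]$. Choose $J$ on which $\|u_t-u_\tau\|_\infty\le\delta$ and the inequalities in (P) hold for all bars of $\mathcal B$.

Let $t\in J$, and let $[p',q')$ be a bar of $u_t$ with $p'\le a+2\delta$ and $q'>b$. It is longer than $2\delta$, so (B2) matches it with a bar $[p,q)$ of $u_\tau$. Then $p\le a+3\delta$ and $q>b-\delta$. Thus $[p,q)\in\mathcal B$, and $[p',q')$ is one of its continuations. The choice of $\delta$ and (P) give $p'\le p\le a$. They also give $q\ge q'>b$, hence $q>b+3\delta$ and $q'>b+2\delta$. Now (5.3) follows from (B1).

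*Step 2. The sheaf $\mathcal V$ is constant on $J$.* For $t\in J$ we have

$$S_t(a)\subset S_\tau(a+\delta)\subset S_t(a+2\delta)\subset S_t(b)\subset S_\tau(b+\delta)\subset S_t(b+2\delta).$$

Let $I_t\subset H^k(S_t(a+2\delta))$ be the image of $H^k(S_t(b))$. By (5.3), the middle inclusion and the composition of all five induce maps of the same rank. Therefore $H^k(S_\tau(b+\delta))$ maps onto $I_t$, and $I_t$ maps injectively into $H^k(S_t(a))$.

Let $V$ be the image of $H^k(S_\tau(b+\delta))$ in $H^k(S_\tau(a+\delta))$. This space does not depend on $t$. By the above it equals the image of $I_t$, and it maps isomorphically onto the stalk $\mathcal V_t$. These isomorphisms are all induced by the single map $(t,z)\mapsto z$, from the part of $D(a)$ over $J$ to $S_\tau(a+\delta)$. So they form an isomorphism from the constant sheaf $V$ onto $\mathcal V|_J$.

*Step 3. We have $H^*_c((0,1];\mathcal V)=0$.* Let $T$ be the set of $\sigma\in[0,1]$ with $H^*_c((\sigma,1];\mathcal V)=0$. It contains $1$. By (H2) it is closed under decreasing limits, so it has a least element $\tau$. Suppose $\tau>0$. A constant sheaf on a half-open interval has zero $H^*_c$. By Step 2, $H^*_c((\sigma,\tau];\mathcal V)=0$ for some $\sigma<\tau$. The exact sequence in (H2) then gives $\sigma\in T$, a contradiction.

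*Step 4.* The map

$$H^i_c((0,1];\mathcal H^k(b))\to H^i_c((0,1];\mathcal H^k(a))$$

factors through $H^i_c((0,1];\mathcal V)$. So it vanishes for all $i$, $k$ and $a<b$. Only $i=0,1$ occur on an interval. By (H3), $H^*_c(D(s))$ thus has a filtration with two quotients, and every restriction to a lower level vanishes on both. The restriction from $b$ to $a$ is a composition of two such restrictions, through $(a+b)/2$. Hence it is zero. □

**Theorem 5.3** (MVP for M-VI). *Let $F:K\rightsquigarrow Y$ be compact-valued and radially continuous at $x^0\in K$, and let $\Xi$ be dense in $\Gamma$. The following properties are equivalent:*

$1^0$ *(a-VI property). The point $x^0$ solves the set-valued inequality (2.1).*

$2^0$ *(a-IAR property). The svf $F$ has the a-IAR property at $x^0$.*

$3^0$ *(M-VI property). The point $x^0$ solves the scalar inequalities (5.1).*

*Each of them implies that $x^0$ is a set a-minimizer of $F$.*

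*Proof.* By Theorem 3.3, radial continuity implies (4.1). So $1^0$ implies $2^0$ by Theorem 4.2. It was noted in Section 2 that $2^0$ implies $1^0$ and (1.2).

For a radial restriction $G$ and a weight $\xi$, the family $u_t=u_{G(t),\xi}$ is admissible. Under $2^0$ it is nondecreasing in $t$, and Lemma 5.1 gives $3^0$.

Assume $3^0$. Condition (5.2) passes to subintervals, so it suffices to prove that $G(1)\subset G(0)+C$. Let $y^0\notin G(0)+C$, and choose $s>0$ with $y^0+se\notin G(0)+C$. Put

$$f(t,z)=z+g_{G(t)}(z)e-y^0,\quad(t,z)\in[0,1]\times Z,$$

and use the notation of Lemma 3.1 with $D=(0,1]\times Z$. By Lemmas 5.1 and 5.2, the maps

$$H^*_c(D(\xi,b))\to H^*_c(D(\xi,a)),\quad a<b, \tag{5.4}$$

vanish for $\xi\in\Xi$.

Now let $\xi\in\Gamma$ and $a<a'<b'<b$. The values of $f$ lie in a translate of $C$. Hence $f$ is bounded on the sets $D(\xi',b)$, uniformly for $\xi'$ near $\xi$. For $\xi'\in\Xi$ close enough to $\xi$ this gives

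$$D(\xi,a)\subset D(\xi',a')\subset D(\xi',b')\subset D(\xi,b).$$

So (5.4) vanishes for every weight.

The set $\{(t,z)\in[0,1]\times Z\mid f(t,z)\in se-C\}$ is compact. By the choice of $s$ it has no point with $t=0$, so it equals $D(\Gamma,s)$. Lemma 3.1, with $\Lambda=\Gamma$ and $s_j=js/m$, gives $D(\Gamma,0)=\emptyset$. In particular no point of the frontier of $G(1)$ lies in $y^0-C$. Hence $y^0\notin G(1)+C$. □

In particular, a countable set of weights suffices. Recall that $F$ is *$C$-quasiconvex* if the sets $\{x\in K\mid y\in F(x)+C\}$, $y\in Y$, are convex. This does not require convex values. For such functions the scalar inequalities characterize optimality.

**Corollary 5.4.** *Under the hypotheses of Theorem 5.3, let $F$ be $C$-quasiconvex. Then $x^0$ is a set a-minimizer if and only if it solves (5.1).*

*Proof.* Let $x^0$ be a set a-minimizer and $y\in G(t_2)$. The convex set $\{t\mid y\in G(t)+C\}$ contains $0$ and $t_2$, hence every $t_1\in[0,t_2]$. This is the a-IAR property, and Theorem 5.3 applies. □

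When the values are images of a decision set, a sufficient condition can be checked on that set, without finding the frontiers.

**Corollary 5.5.** *Let $U$ be a compact polyhedron and $F(x)=\{\Phi(x,z)\mid z\in U\}$, where $(t,z)\mapsto\Phi(x^0+t(x-x^0),z)$ is continuous on $[0,1]\times U$ for each $x\in K$. Suppose that, for a dense set of weights $\xi$, the minimax values of the functions $\langle\xi,\Phi(x,\cdot)\rangle$ on $U$ satisfy $c'_-(x,x^0-x)\le0$ for all $x\in K$. Then $F$ has the a-IAR property at $x^0$.*

*Proof.* Lemmas 5.1 and 5.2 apply with $Z=U$. Repeat the proof that $3^0$ implies $2^0$, with $f(t,z)=\Phi(x^0+t(x-x^0),z)-y^0$. □

For convex sets, Hörmander's formula [19] takes the form $h(A,B)=\sup_{\xi\in\Gamma}|\phi_\xi(A)-\phi_\xi(B)|$. Theorem 5.3 extends it to arbitrary compact sets as an identity between lengths. Let $d(A,B)$ be the infimum of the numbers $\delta$ such that, for every weight, the bars on $A$ and on $B$ admit a matching as in (B2). This is a pseudometric, and $d\le h$. For comparisons of intrinsic metrics in other settings of persistence theory see [3] and [25].

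**Corollary 5.6.** *Every $h$-continuous path $G$ of nonempty compact sets has the same length for $d$ and for $h$. Consequently $h(A,B)$ is the least $d$-length of an $h$-continuous path from $A$ to $B$.*

*Proof.* We may assume that the $d$-length is finite. The $d$-length $L(t)$ of $G$ on $[0,t]$ is then continuous. For a minimax value $c$ at $\tau$ and for $t<\tau$ close to $\tau$,

$$c(t)-c\le d(G(t),G(\tau))\le L(\tau)-L(t).$$

Translation by $re$ adds $r$ to all minimax values. So $t\mapsto G(t)+L(t)e$ satisfies (5.1) on $[0,1]$ with $x^0=0$. Theorem 5.3 gives $\operatorname{exc}(G(\tau),G(t))\le L(\tau)-L(t)$ for all $t<\tau$. Reversing the path, we obtain $h(G(t),G(\tau))\le L(\tau)-L(t)$. Hence the lengths agree.

For $r=h(A,B)$, the path $G(t)=(A+tre)\cup(B+(1-t)re)$ has $h$-length $r$. Its ends are at $h$-distance zero from $A$ and $B$, and may be replaced by these sets. □

The next example shows that the minimax values of each index are needed in Theorem 5.3.

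**Example 5.7.** Let $C$ be semialgebraic, for instance $C=\mathbb R^m_+$, and let $0\le k\le m-1$. Give $Z=\ker\xi^0$ a Euclidean norm. Let $Q$ be a nondegenerate quadratic form on $Z$ with $k$ negative squares, and let $\chi(z)=\max\{0,\frac14-|z|^2\}^4$. For small $\varepsilon>0$ put

$$F(t)=\{z+(\varepsilon Q(z)-\varepsilon^2t\chi(z))e\mid|z|\le1\},\quad t\in K=[0,1].$$

Then $x^0=0$ is not a set a-minimizer, but (5.1) holds for all minimax values of index different from $k$.

To see this, note that $\gamma=g_{\{0\}}$ is positively homogeneous with $\gamma(z)\ge\kappa|z|$ for some $\kappa>0$, and that

$$g_{F(t)}(z)=\min_{|w|\le1}\big(\varepsilon Q(w)-\varepsilon^2t\chi(w)+\gamma(z-w)\big).$$

For small $\varepsilon$ the minimum is attained at $w=z$ if $|z|\le1$, and on the unit sphere otherwise. Thus $g_{F(t)}=g_{F(0)}-\varepsilon^2t\chi$. So $F$ is continuous and $F(1)\not\subset F(0)+C$.

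Fix a weight $\xi$ and put $u_t=u_{F(t),\xi}$. In the open unit ball the Hessian of $u_t/\varepsilon$ is uniformly close to that of $Q$. So $u_t$ has at most one critical point there, and it is nondegenerate of index $k$. The remaining Clarke critical points of $u_t$ are critical points of $u_0$. Their values lie in a finite set $E$, because $u_0$ is semialgebraic [5].

Let $c\notin E$ and $j\ne k$. The deformation lemma for Lipschitz functions [7] and the Morse lemma give $H^j(S_t(c+\delta),S_t(c-\delta))=0$ for small $\delta$. Hence restriction from level $c+\delta$ to level $c-\delta$ is injective in degree $j$ and surjective in degree $j-1$. By (B1), $c$ is not a minimax value of index $j$. So all minimax values of index different from $k$ lie in $E$. By continuity their Dini derivatives are zero.

Finally, the differential form of (5.1) is essential. A comparison of the bars of two sets, made one weight at a time, cannot decide their order.

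**Example 5.8.** Let $A=\{0\}$ and $B=\{-v,v\}$, with $v$ as in Example 4.1, so that $A\not\subset B+C$. Given a weight $\xi$, choose the sign of $v$ so that $\langle\xi,v\rangle\le0$, and put $A_\xi=\{v-\langle\xi,v\rangle e\}$. Then $A_\xi\subset B+C$, and $\xi$ has the single bar $[0,\infty)$ on both $A$ and $A_\xi$. So any relation between the bars of $\xi$ on two sets that is necessary for the inclusion is also satisfied by $A$ and $B$.

## 6 List of Abbreviations

MVP: Minty variational principle

VI: variational inequality

a-VI: the set-valued inequality (2.1)

M-VI: the system (5.1) of scalar inequalities for the minimax values

IAR: increasing along rays

svf: set-valued function
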